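\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{Model Identifiability for Bivariate Failure Time Data with Competing Risks: Unobserved Causes of Failure and Gamma Frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Frailty models for paired failure times with competing risks are usually studied on the assumption that the causes of failure are recorded. In this work, we ask whether they need to be recorded at all. We consider shared cause-specific Gamma frailty with non-parametric baseline hazards, no covariates and an unknown number of causes, and we observe only the two failure times. We first construct some non-identifiable models. We then prove that the number of causes, the frailty variances and all the baseline cause-specific hazards are identifiable, unless two cumulative hazards of one individual satisfy a polynomial equation on some interval. Every exchangeable model with Weibull or proportional hazards is also identifiable within the non-parametric family. For two causes, unequal frailty variances are enough, and we determine the exceptions when the variances are equal. Finally, we treat correlated cause-specific frailty, and we give a necessary and sufficient condition for clusters of three or more individuals with analytic hazards.

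\section{Introduction}

In many studies of related individuals, such as twins, or of paired components, the times of failure are known but the causes are not. A common description of such pairs gives each cause of failure its own frailty, which acts on both individuals. See Bandeen-Roche and Liang (2002) and Gorfine and Hsu (2011). When the causes are recorded, identifiability of models of this kind has been studied by Abbring and van den Berg (2003) for multiple spells, and by Ghosh et al.\ (2024) for non-parametric baseline hazards with four types of Gamma frailty. The latter authors define identifiability through the joint sub-distribution functions, which carry the cause of each failure. We ask what remains identifiable in their two cause-specific models when only the joint survival function is known.

Methods for missing or masked causes use some information on the causes, typically from a part of the sample. See Goetghebeur and Ryan (1995), Craiu and Duchesne (2004) and, for clustered data, Zhou et al.\ (2023). Without such information and without covariates, the results known to us require parametric components. Examples are Basu and Ghosh (1980) for a single minimum, and Anderson and Ghurye (1978) for products of bivariate normal distribution functions. For a single cause, the model is that of Clayton (1978), and its identifiability from pairs is classical (Oakes, 1989). The analogy with non-parametric mixtures of product distributions is not encouraging, since these need three coordinates (Hall and Zhou, 2003; Allman et al., 2009).

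Nevertheless, we show that two failure times are usually enough. Under explicit conditions on the true model, no other model has the same joint survival function, whatever its number of causes and its baseline hazards. Some conditions are needed, since there are smooth models with two and with three causes that cannot be distinguished.

The problem is one of unique factorization. A functional equation of the same form occurs for holomorphic isometries of a disc into a polydisc (Ng, 2010; Mok, 2012; see Chan et al., 2017, for a survey). We borrow from that literature the idea of comparing the zeros of the factors on a compact Riemann surface. Its theorems do not apply directly, because our functions need not be analytic and both sides of the equation are unknown. The main additional fact in our setting is that the sum of the reciprocal frailty variances is always identifiable.

Section 2 describes the model and defines identifiability. Section 3 presents three kinds of non-identifiable models, and Section 4 contains the lemmas used later. Section 5 proves identifiability for shared cause-specific Gamma frailty, while Section 6 treats two causes in detail. Sections 7 and 8 consider correlated frailty and larger clusters, respectively. Section 9 contains some concluding remarks.

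\section{Modeling}

Let $T_1,T_2$ be the failure times of a pair exposed to $L$ competing risks. Given the frailties $\epsilon_1,\dots,\epsilon_L$, the two individuals are independent, and the $j$th cause-specific hazard of the $k$th individual is
\begin{equation}\label{model}
\lambda^{(k)}_j(t\mid\boldsymbol\epsilon)=h^{(k)}_{0j}(t)\,\epsilon_j,\qquad j=1,\dots,L,\quad k=1,2.
\end{equation}
The $\epsilon_j$ are independent Gamma variables with mean one and variances $\sigma_j^2>0$. This is the shared cause-specific Gamma frailty model of Ghosh et al.\ (2024). We assume throughout that each $H^{(k)}_{0j}(t)=\int_0^t h^{(k)}_{0j}(u)\,du$ is finite, is strictly increasing and tends to infinity. Ghosh et al.\ require only the sum over $j$ to tend to infinity. Our assumption means that each cause, acting alone, would eventually produce a failure.

Write $\kappa_j=\sigma_j^{-2}$, $a_j=\sigma_j^2H^{(1)}_{0j}$ and $b_j=\sigma_j^2H^{(2)}_{0j}$. Integrating out the frailties gives
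\begin{equation}\label{surv}
S(s,t)=P[T_1>s,T_2>t]=\prod_{j=1}^L G_j(s,t)^{-\kappa_j},\qquad G_j(s,t)=1+a_j(s)+b_j(t).
\end{equation}
We call a function of the form $G_j$ a \emph{factor}, and $\kappa_j$ its \emph{weight}. Two causes with the same factor act as one cause with the sum of their weights, so we always merge them. A model is thus a finite set of distinct factors with positive weights, and the numbering of the causes is ignored. It determines the variances, and it determines the baseline hazards almost everywhere.

Let $\mathcal M_L$ be the family of models with $L$ causes, and let $\mathcal M=\bigcup_{L\ge1}\mathcal M_L$. A model is \emph{exchangeable} if $a_j=b_j$ for all $j$. It is \emph{analytic} if all the $a_j$ and $b_j$ are real analytic on $(0,\infty)$.

\begin{definition}
A model is identifiable within a family if no other member of the family has the same joint survival function $S$.
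\end{definition}

We mark the quantities of a competing model by a tilde. Note that the law of one individual, even with the cause recorded, determines only the functions $\kappa_j\log(1+a_j)$, and these are compatible with any variances. For this reason, the step in Ghosh et al.\ (2024) that obtains the variances from the marginal sub-distribution functions is not valid. We do not use their proofs, and we recover their conclusion for our class of hazards after Theorem \ref{main}.

\section{Some non-identifiable models}

{\bf Example 1 (splicing).} Suppose that $G_2(s,t_0)=c\,G_1(s,t_0)$ for all $s$, where $t_0>0$. Then $a_2=ca_1$. Let $(G_1^*,G_2^*)$ be $(G_1,G_2)$ for $t\le t_0$, and $(G_2/c,\,cG_1)$ for $t>t_0$. These are factors, and $G_1^*G_2^*=G_1G_2$. Hence the weight $\min(\kappa_1,\kappa_2)$ can be moved from $G_1,G_2$ to $G_1^*,G_2^*$ without changing $S$. The following condition excludes this construction.
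\begin{itemize}
\item[(N)] For $j\ne l$, the ratio $G_j/G_l$ is not constant on any horizontal or vertical segment in $(0,\infty)^2$.
\end{itemize}
For an analytic model, (N) is necessary for identifiability within $\mathcal M$. Indeed, a ratio that is constant on a segment is then constant on the whole half-line, and $G_1^*$ is a new factor because it is not analytic. An exchangeable analytic model always satisfies (N), since $a_2=ca_1$ and $1+a_2(t_0)=c\{1+a_1(t_0)\}$ force $c=1$.

\medskip
{\bf Example 2 (two causes).} Let $\xi(s)$ and $\eta(t)$ be positive continuous functions that tend to infinity. For $\lambda>0$ and real $\gamma$, let $\Phi_{\lambda,\gamma}$ be the function
\[
(\lambda\xi+\eta)\Big(1-\frac{\gamma}{\xi\eta}\Big)=\Big(\lambda\xi-\frac\gamma\xi\Big)+\Big(\eta-\frac{\lambda\gamma}{\eta}\Big)
\]
divided by its value at $(0,0)$. For $\lambda_1\neq\lambda_2$ and $\gamma_1\ne\gamma_2$, the four functions
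\begin{equation}\label{swap}
G_1=\Phi_{\lambda_1,\gamma_1},\quad G_2=\Phi_{\lambda_2,\gamma_2},\qquad
\tilde G_1=\Phi_{\lambda_2,\gamma_1},\quad \tilde G_2=\Phi_{\lambda_1,\gamma_2}
\end{equation}
are distinct, and $G_1G_2=\tilde G_1\tilde G_2$. Whenever all four are factors, a common weight gives two different models with the same $S$. One may take $\xi=2+s$, $\eta=2+t$, $(\lambda_1,\lambda_2)=(1,2)$ and $(\gamma_1,\gamma_2)=(0,1)$. Both models are then analytic and satisfy (N).

\medskip
{\bf Example 3 (the number of causes).} With $\xi=2+s$ and $\eta=2+t$, put
\[
E_m=\xi^m+\eta^m,\qquad E_m^{\pm}=(\xi^m\pm\xi^{-m})+(\eta^m\pm\eta^{-m})=E_m\{1\pm(\xi\eta)^{-m}\}.
\]
Each of these becomes a factor on division by its value at the origin, and
\begin{equation}\label{klein}
E_1^+\,E_1^-\,E_2=(E_1)^2\,E_2^-.
\end{equation}
This identity reflects the classical relation among the five subgroups of the Klein four-group. It shows that an exchangeable analytic model with three causes can have the same $S$ as one with two causes. Multiplying (\ref{klein}) by $E_2$ gives two different exchangeable models with three causes each and the same $S$.

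\section{Zeros of the factors}

In this section we compare two models. We put their factors in one list $G_r=1+a_r+b_r$, $r=1,\dots,N$, where $N=L+\tilde L$ and $G_{L+i}=\tilde G_i$. With $c_j=\kappa_j$ and $c_{L+i}=-\tilde\kappa_i$, the equality $S=\tilde S$ reads
\begin{equation}\label{rel}
\sum_{r=1}^N c_r\log\{1+a_r(s)+b_r(t)\}=0 .
\end{equation}
Intervals are open and non-empty, and a box is a product of intervals. We often use the fact that, if finitely many closed sets cover a box, then one of them contains a smaller box. Since $\mathbf b=(b_1,\dots,b_N)$ need not have an analytic continuation, we replace it by an algebraic curve.

\begin{definition}
A test curve over an interval $J$ is a compact connected Riemann surface $C$ with non-constant meromorphic functions $\mathbf y=(y_1,\dots,y_N)$ that satisfy every polynomial equation satisfied by $\mathbf b$ on $J$. It is faithful if, conversely, $\mathbf b$ satisfies on $J$ every polynomial equation of degree at most two satisfied by $\mathbf y$.
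\end{definition}

On a test curve, let $Z_r(s)$ be the divisor of zeros of $1+a_r(s)+y_r$, that is, the non-empty finite set of zeros counted with multiplicity. We write $\tilde y_i=y_{L+i}$ and $\tilde Z_i=Z_{L+i}$.

Recall that two non-constant meromorphic functions $f,g$ on $C$ satisfy an irreducible polynomial equation $P(f,g)=0$, of positive degree in each variable. For all but finitely many $z$, the roots of $P(z,\cdot)$ are simple and are exactly the values of $g$ on $f^{-1}(z)$. We call $P$ the polynomial of $(f,g)$.

\begin{lemma}\label{zeros}
If (\ref{rel}) holds on $I\times J$, then on every test curve over $J$,
\begin{equation}\label{div}
\sum_j\kappa_jZ_j(s)=\sum_i\tilde\kappa_i\tilde Z_i(s)\qquad\text{for all } s\in I .
\end{equation}
\end{lemma}

\begin{proof}
For almost every $s\in I$, differentiation gives $\sum_r c_ra_r'(s)/\{1+a_r(s)+b_r(t)\}=0$ for all $t\in J$. After clearing denominators, this is a polynomial equation for $\mathbf b$, so it also holds for $\mathbf y$. Let $\omega$ belong to the dense subset of $C$ on which all the $y_r$ are finite and not real. Taking real parts and integrating from $s_0$ to $s$, we get
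\[
\sum_r c_r\log\left|\frac{1+a_r(s)+y_r(\omega)}{1+a_r(s_0)+y_r(\omega)}\right|=0 .
\]
Fix $\omega_0\in C$, and let $u$ be a local coordinate vanishing there. Since the $a_r$ are strictly increasing, we can choose $s_0\in I$ so that $\omega_0$ lies in no $Z_r(s_0)$. As $\omega\to\omega_0$, the $r$th logarithm is $d_r\log|u(\omega)|+O(1)$, where $d_r$ is the multiplicity of $\omega_0$ in $Z_r(s)$. Hence $\sum_rc_rd_r=0$.
\end{proof}

\begin{lemma}\label{faithful}
Every interval contains an interval over which there is a faithful test curve.
\end{lemma}

\begin{proof}
By the descending chain condition, there is a subinterval $J$ for which the Zariski closure $Y\subset\mathbb C^N$ of $\mathbf b(J)$ is minimal. Some irreducible component of $Y$ contains the image of a subinterval of $J$, so $Y$ is irreducible. Choose finitely many points of $\mathbf b(J)$, at least two, such that a polynomial of degree at most two vanishing at these points vanishes on $\mathbf b(J)$.

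Any finite subset of an irreducible variety of positive dimension lies on an irreducible curve in the variety (Charles and Poonen, 2016, Corollary 1.9). Let $C$ be the compact Riemann surface of such a curve through the chosen points, and let the $y_r$ be the coordinates. They are non-constant because every $b_r$ is strictly increasing.
\end{proof}

The next lemma is where the divergence of the cumulative hazards enters.

\begin{lemma}\label{tail}
Suppose that $S=\tilde S$. Then there is a test curve over $(0,\infty)$ on which all the $y_r$ have a common pole. Moreover,
\[
\sum_j\kappa_j=\sum_i\tilde\kappa_i .
\]
\end{lemma}

\begin{proof}
Let $Y$ be the Zariski closure of $\mathbf b((0,\infty))$. The origin belongs to the closure of the semi-algebraic set $\{\mathbf v\in(0,\infty)^N:(1/v_1,\dots,1/v_N)\in Y\}$. By the Nash curve selection lemma (Bochnak et al., 1998, Proposition 8.1.13), there is a real analytic arc $\mathbf v(u)$, $|u|<1$, with algebraic coordinates, which lies in this set for $u>0$ and has $\mathbf v(0)=0$. Put $y_r=1/v_r$. Then
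\[
y_r=\beta_ru^{-n_r}\{1+O(u)\},\qquad \beta_r>0,\quad n_r\in\{1,2,\dots\}.
\]
The Riemann surface of the field $\mathbb C(u,y_1,\dots,y_N)$ is a test curve. It has a point $q$ at which $u$ is a local coordinate and these expansions hold.

Take a small disc about $q$. For large $s$, the divisor $Z_r(s)$ has exactly $n_r$ points in this disc. As $s\to\infty$, their directions $u/|u|$ tend to the $n_r$ roots of $z^{n_r}=-1$. Let $\nu_n$ be the counting measure on the roots of $z^n=-1$. Restricting (\ref{div}) to the disc and passing to the limit gives $\sum_rc_r\nu_{n_r}=0$. The measures $\nu_n$ are linearly independent, since $e^{\pi\sqrt{-1}/n}$ is an atom of $\nu_n$ but of no $\nu_m$ with $m<n$. Therefore $\sum_{r:\,n_r=n}c_r=0$ for each $n$, and summing over $n$ completes the proof.
\end{proof}

We call this test curve the \emph{tail curve}.

\begin{lemma}\label{mobius}
Suppose that $\tilde Z_i(s)=Z_j(s)$ for all $s$ in a set $E$ with at least two elements. Then there is a M\"obius transformation $M$ such that
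\[
\tilde y_i=M(y_j),\qquad -1-\tilde a_i(s)=M(-1-a_j(s))\quad\text{for } s\in E .
\]
On the tail curve, $M$ is affine. On a faithful test curve over $J$, we have $\tilde b_i=M(b_j)$ on $J$; if $M$ is also affine, then $\tilde G_i/G_j$ is constant on $E\times J$.
\end{lemma}

\begin{proof}
For distinct $s,s'\in E$, the functions
\[
\frac{1+\tilde a_i(s)+\tilde y_i}{1+\tilde a_i(s')+\tilde y_i}\qquad\text{and}\qquad\frac{1+a_j(s)+y_j}{1+a_j(s')+y_j}
\]
have the same zeros and poles, so they are proportional. This gives $M$. Evaluating at a point of $Z_j(s)$ gives the second relation. A common pole gives $M(\infty)=\infty$. The relation $\tilde y_i=M(y_j)$ has degree at most two, so it passes to $\mathbf b$ when the curve is faithful. Finally, if $M(v)=\lambda v+\mu$, subtracting the relation for $\tilde a_i$ from that for $\tilde b_i$ gives $\tilde G_i=\lambda G_j$.
\end{proof}

\begin{lemma}\label{glue}
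Suppose that $G_1,\dots,G_L$ satisfy (N), and let $\tilde G=1+\tilde a+\tilde b$ be a factor. If every box contains a box on which $\tilde G/G_j$ is constant for some $j$, then $\tilde G$ is one of the $G_j$.
\end{lemma}

\begin{proof}
Take a box $I\times J$ on which $\tilde G=\lambda G_j$. Shrink $J$ so that, for each $l$, either $\tilde b$ is an affine function of $b_l$ on $J$, with slope $\lambda_l>0$, or it is not so on any subinterval. For each $l$ of the first kind, $\tilde G-\lambda_lG_l$ does not depend on $t\in J$. Let $E_l$ be the set of $s>0$ at which it vanishes.

The sets $E_l$ are closed in $(0,\infty)$, and they are disjoint by (N). The hypothesis, applied to the boxes $I'\times J$, shows that their union is dense, so they cover $(0,\infty)$. By connectedness, $E_j=(0,\infty)$. Thus $\tilde a-\lambda a_j$ is constant, and hence zero. Interchanging the coordinates gives $\tilde b=\lambda b_j$. Now $\tilde G-\lambda G_j=1-\lambda$, so $\lambda=1$.
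\end{proof}

\section{Shared cause-specific Gamma frailty model}

In Examples 2 and 3, the cumulative hazards of different causes are algebraically related. The following condition excludes such relations, except for powers.
\begin{itemize}
\item[(A)] The causes can be divided into groups with two properties.
\begin{itemize}
\item[(A1)] If $j$ and $l$ are in different groups, then no non-zero polynomial $R$ satisfies $R(a_j,a_l)=0$ on an interval.
\item[(A2)] Within each group, $a_j=\alpha_j\varphi^{m_j}$ and $b_j=\beta_j\psi^{m_j}$, where $\alpha_j,\beta_j>0$, the $m_j$ are positive integers, and the non-negative functions $\varphi,\psi$ depend only on the group.
\end{itemize}
\end{itemize}
For a group with one member, (A2) is no restriction. Thus (A) and (N) both hold if no two cumulative hazards of the same individual satisfy a polynomial equation on an interval. This covers, for example, Gompertz hazards whose rates have irrational ratios. Condition (A) also holds for proportional cause-specific hazards of any form. It holds as well for all Weibull models $a_j=\alpha_js^{p_j}$, $b_j=\beta_jt^{p_j}$, with $j$ and $l$ in the same group when $p_j/p_l$ is rational.

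\begin{theorem}\label{main}
A model satisfying (N) and (A) is identifiable within $\mathcal M$. That is, the law of $(T_1,T_2)$ determines the number of causes, the frailty variances and all the baseline cause-specific hazards, up to the numbering of the causes.
\end{theorem}

Neither condition is imposed on the competing model. In particular, every exchangeable Weibull model is identifiable within $\mathcal M$. So is every exchangeable model with proportional hazards, for which (N) follows from the last calculation in Example 1.

For the proof, fix a test curve. All the divisors $Z_r(s)$ consist of simple points, except at finitely many $s$. On an interval avoiding these values, the points move along continuous paths. The set of $s$ at which a given path lies in a given $Z_r(s)$ is closed. After shrinking the interval, each such set is therefore either empty or the whole interval. We then call the interval \emph{steady}. Every interval contains a steady one.

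\begin{lemma}\label{sep}
Suppose that the true model satisfies (A) and that (\ref{div}) holds on a steady interval. Then, on that interval, $Z_1(s),\dots,Z_L(s)$ are disjoint, and each $\tilde Z_i(s)$ is contained in one of them.
\end{lemma}

\begin{proof}
All the weights are positive, so (\ref{div}) gives $\bigcup_jZ_j(s)=\bigcup_i\tilde Z_i(s)$. Fix $i$, and let $\mathcal J$ be the set of $j\le L$ for which $Z_j(s)$ meets $\tilde Z_i(s)$. It is enough to prove that $|\mathcal J|=1$. Suppose that $|\mathcal J|\ge2$, and write $z(s)=-1-\tilde a_i(s)$.

\emph{Step 1: $\mathcal J$ lies in one group.} Let $P_j$ be the polynomial of $(\tilde y_i,y_j)$. Then $P_j(z(s),-1-a_j(s))=0$ for $j\in\mathcal J$. For distinct $j,l\in\mathcal J$, the polynomials $P_j(z,v)$ and $P_l(z,v')$ have no common factor in $\mathbb C[z,v,v']$. Their resultant with respect to $z$ is thus a non-zero polynomial that vanishes at $(-1-a_j(s),-1-a_l(s))$. By (A1), $j$ and $l$ are in the same group.

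\emph{Step 2: a transitive symmetry.} We may assume that the exponents $m_j$ of this group have greatest common divisor one. Choose integers $k_j$ with $\sum k_jm_j=1$, and put $w=\prod(y_j/\beta_j)^{k_j}$, where $j$ runs over the group. Then $y_j=\beta_jw^{m_j}$, because the corresponding identity holds for $\mathbf b$. Let $D$ be a common multiple of the numbers $2m_j$. On $Z_j(s)$, the function $w^D$ takes the single value $W_j(\varphi(s))$, where
\[
W_j(x)=\Big(\frac{1+\alpha_jx^{m_j}}{\beta_j}\Big)^{D/m_j}=e_j\,x^D\Big(1+\frac{x^{-m_j}}{\alpha_j}\Big)^{D/m_j},\qquad e_j>0 .
\]
The polynomial $W_j$ has $m_j$ distinct roots and determines $(m_j,\alpha_j,\beta_j)$. Hence the $W_j$ are distinct.

Let $P$ be the polynomial of $(\tilde y_i,w^D)$. For all but finitely many $s$ in the interval, the roots of $P(z(s),\cdot)$ are simple and are the distinct numbers $W_j(\varphi(s))$, $j\in\mathcal J$. So $P$ has degree $|\mathcal J|$ in its second variable. Some irreducible component of the set
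\[
\{(z,x):P(z,W_j(x))=0\text{ for all }j\in\mathcal J\}
\]
contains infinitely many of the points $(z(s),\varphi(s))$. It is a curve on which $z$ and $x$ are non-constant. In its function field, the roots of $P(z,\cdot)$ are the $W_j(x)$, $j\in\mathcal J$. Since $P(z,\cdot)$ is irreducible over $\mathbb C(z)$, its Galois group permutes these roots transitively. This group therefore acts on the field
\[
K=\mathbb C(W_j:j\in\mathcal J)\subset\mathbb C(x).
\]
Every place of $K$ comes from a point $x\in\mathbb C\cup\{\infty\}$, and the $W_j$ have poles only at $x=\infty$. Thus the place at infinity is fixed, and the action preserves the value at $x=\infty$ of every element of $K$.

\emph{Step 3: $|\mathcal J|=2$.} The action preserves the values $e_l/e_j$ of $W_l/W_j$ at infinity. An index with the largest $e_j$ is therefore sent to another such index. By transitivity, all the $e_j$, $j\in\mathcal J$, have a common value $e$. Let $m=\min_{j\in\mathcal J}m_j$. Put $\delta_j=1/\alpha_j$ if $m_j=m$, and $\delta_j=0$ otherwise. Then
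\[
W_j(x)=e\,x^D\{1+(D/m)\delta_jx^{-m}+O(x^{-m-1})\}.
\]
The non-zero $\delta_j$ are distinct because the $W_j$ are. Let $j_0$ be the index of the largest one. For $j=j_0$, every ratio $(W_j-W_l)/(W_j-W_{l'})$ with $l,l'\in\mathcal J\setminus\{j\}$ has a positive value at infinity. By transitivity, this holds for every $j\in\mathcal J$. If $|\mathcal J|\ge3$, take $j$ with the second largest $\delta_j$, take $l'=j_0$, and let $l$ be a third index. The value is then $(\delta_j-\delta_l)/(\delta_j-\delta_{j_0})\le0$, a contradiction. So we may write $\mathcal J=\{1,2\}$, with $m_1\le m_2$.

\emph{Step 4: the case $m_1<m_2$.} An automorphism of $K$ interchanges $W_1$ and $W_2$. It sends
\[
f=\frac{dW_1/W_1}{dW_2/W_2}=\frac{1+x^{-m_2}/\alpha_2}{1+x^{-m_1}/\alpha_1}\in K
\]
to $1/f$. Every zero of $f$ is a zero of $W_2$, so every pole of $f$ must be a zero of $W_1$. But $x=0$ is a pole of $f$, and $W_1(0)\neq0$. This is a contradiction.

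\emph{Step 5: the case $m_1=m_2$.} Here $a_2=ca_1$ and $y_2=c'y_1$, with $c,c'>0$ and $(c,c')\ne(1,1)$. Put $v(s)=-1-a_1(s)$ and $g(v)=\{c(1+v)-1\}/c'$. The function $y_1$ equals $v(s)$ on $Z_1(s)$ and $g(v(s))$ on $Z_2(s)$. The irreducible polynomials $P_1(z,v)$ and $P_1(z,g(v))$ therefore have infinitely many common zeros, so they are proportional. Thus $g$ preserves the finite set of roots of $P_1(z,\cdot)$ for every $z$. Now $g$ is affine, has positive slope and is not the identity. A finite invariant set can contain only its fixed point, if there is one. This makes $y_1$ constant, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\tilde S=S$, and take any test curve and a steady interval. By Lemma \ref{sep}, the sets $K_j=\{i:\tilde Z_i(s)\subset Z_j(s)\}$ partition the competing causes. Comparing the coefficients in (\ref{div}) at a point $\omega\in Z_j(s)$ gives
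\[
\kappa_j=\sum_{i\in K_j:\ \omega\in\tilde Z_i(s)}\tilde\kappa_i\ \le\ \sum_{i\in K_j}\tilde\kappa_i .
\]
By Lemma \ref{tail}, the two outer expressions have the same sum over $j$. Hence equality holds for every $j$ and $\omega$. This means that $\tilde Z_i(s)=Z_j(s)$ for all $i\in K_j$.

Now fix $i$ and a box $I\times J$. Shrink $J$ so that it has a faithful test curve. Shrink $I$ so that it is steady both for that curve and for the tail curve. Lemma \ref{mobius}, applied to the two curves, gives causes $j,l$, a M\"obius transformation $M$ and an affine map $M'$ such that
\[
\tilde b_i=M(b_j)\ \text{ on }J,\qquad -1-\tilde a_i=M(-1-a_j)=M'(-1-a_l)\ \text{ on }I .
\]
So $a_l$ is a M\"obius function of $a_j$ on $I$. By (A1), $j$ and $l$ are in the same group. Comparing degrees in (A2) gives $m_j=m_l$, so $a_l/a_j$ is constant. Hence $M$ is affine, and $\tilde G_i/G_j$ is constant on $I\times J$.

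By Lemma \ref{glue}, every $\tilde G_i$ is one of the $G_j$. If $\tilde G_i=G_j$, then $\tilde Z_i(s)=Z_j(s)$. Since the $Z_j(s)$ are disjoint on a steady interval, (\ref{div}) shows that every $G_j$ occurs in the competing model, with weight $\kappa_j$. Hence the two models are equal.
\end{proof}

Conditions (N) and (A) are empty when $L=1$. If the causes are recorded, the $j$th cause-specific hazards given $T_1\ge s$ and $T_2\ge t$ are the two partial derivatives of $\kappa_j\log G_j$. Each $G_j^{-\kappa_j}$ is then known, so the case $L=1$ shows that every model in $\mathcal M$ is identifiable from labelled data.

Theorem \ref{main} uses the tail of the distribution. When the number of causes is known, much can be recovered from an arbitrarily short follow-up.

\begin{theorem}\label{short}
Suppose that the true model satisfies (A), and that $S=\tilde S$ on $(0,\tau)^2$ for some $\tau>0$. Then $\tilde L\ge L$. If $\tilde L=L$, the two models have the same frailty variances. If, in addition, both models are exchangeable and each group in (A) has one member, then the models agree on $[0,\tau]$.
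\end{theorem}

\begin{proof}
Take a faithful test curve and a steady interval, both within $(0,\tau)$. By Lemmas \ref{zeros} and \ref{sep}, each of the disjoint sets $Z_j(s)$ contains some $\tilde Z_i(s)$, so $\tilde L\ge L$. If $\tilde L=L$, it contains exactly one. Then (\ref{div}) gives $\tilde Z_i(s)=Z_j(s)$ and $\tilde\kappa_i=\kappa_j$.

For the last statement, fix $i$. Let $J\subset(0,\tau)$ have a faithful test curve. By Lemma \ref{mobius}, every subinterval of $(0,\tau)$ contains an interval $I$ such that
\[
-1-\tilde a_i=M(-1-a_j)\ \text{ on } I,\qquad \tilde a_i=M(a_j)\ \text{ on }J,
\]
for some $j$ with $\kappa_j=\tilde\kappa_i$ and some M\"obius transformation $M$. By (A1), either relation determines the pair $(j,M)$. Keeping $J$ fixed, we see that the first relation holds on a dense set, and hence on $(0,\tau)$. So $(j,M)$ does not depend on $J$, and the second relation also holds on $(0,\tau)$.

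It follows that $M(0)=0$ and $M(-1-v)=-1-M(v)$ identically. Thus $M(-1)=-1$, and $M(\infty)$ is $\infty$ or $-1/2$. In the second case $M(v)=-v/(1+2v)$, which would make $\tilde a_i$ negative. Hence $M$ is the identity.
\end{proof}

\section{Two competing risks}

When there are known to be two causes, condition (A) is not needed. Under (N), Example 2 turns out to be the only exception.

\begin{theorem}\label{two}
Suppose that two different models in $\mathcal M_2$ have the same joint survival function. Then the following hold.
\begin{itemize}
\item[(a)] All four frailty variances are equal.
\item[(b)] The models are not both exchangeable.
\item[(c)] If one of the models satisfies (N), then the factors, suitably numbered, have the form (\ref{swap}).
\end{itemize}
In particular, every two-cause model with $\sigma_1\ne\sigma_2$ is identifiable within $\mathcal M_2$. Every exchangeable two-cause model is identifiable among the exchangeable members of $\mathcal M_2$.
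\end{theorem}

\begin{proof}
By Lemma \ref{tail}, $\kappa_1+\kappa_2=\tilde\kappa_1+\tilde\kappa_2$. Suppose that the four weights are not all equal. Then either we can number the causes so that $\tilde\kappa_1=\kappa_1\ne\kappa_2=\tilde\kappa_2$, or no $\kappa_j$ equals any $\tilde\kappa_i$. Consider (\ref{div}) on the tail curve, at any $s$ for which all the zeros are simple. In the first case, the coefficient of a point determines which divisors contain it, so $\tilde Z_j(s)=Z_j(s)$ for $j=1,2$. In the second case, every non-zero coefficient must be $\kappa_1+\kappa_2$, so all four divisors coincide.

In both cases, Lemma \ref{mobius} gives $\tilde y_j=\lambda_jy_j+\mu_j$ and, by continuity, $1+\tilde a_j=\lambda_j(1+a_j)-\mu_j$ for all $s\ge 0$. Thus $\tilde a_j=\lambda_ja_j$ and $\mu_j=\lambda_j-1$. Interchanging the individuals gives $\tilde b_j=\lambda_j'b_j$, and hence $\tilde y_j=\lambda'_jy_j$. So $\mu_j=0$, $\lambda_j=\lambda_j'=1$ and $\tilde G_j=G_j$. In the first case, the models are equal. In the second, the numbering was arbitrary, so $G_1=G_2$. Both conclusions are excluded, and (a) follows.

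We now have $G_1G_2=\tilde G_1\tilde G_2$. In other words, the matrix
\[
X(s,t)=\begin{pmatrix}G_1&\tilde G_1\\ \tilde G_2&G_2\end{pmatrix}=X_0+A(s)+B(t)
\]
is singular. Here $X_0$ is the matrix of ones, and $A(0)=B(0)=0$. The determinant is a quadratic form of signature $(2,2)$ on the real $2\times2$ matrices. Let $\langle\cdot,\cdot\rangle$ be its bilinear form, and let $U$ and $V$ be the linear spans of the $A(s)$ and the $B(t)$. Comparing $\det X=0$ at $(s,t)$, $(s,0)$, $(0,t)$ and $(0,0)$ gives $\langle A(s),B(t)\rangle=0$. Hence either one of $U,V$ is a line, or both are planes and $V=U^\perp$.

Call the pair of models \emph{locally trivial} if every box contains a box on which each $\tilde G_i$ is a constant multiple of some $G_j$. For (c), we may assume that $G_1,G_2$ satisfy (N). Local triviality is then impossible, by Lemma \ref{glue} and (a). There are four cases.

\emph{Case 1: $U$ or $V$ is a line.} Say $U$ is a line. Then the four functions $a_r$ are positive multiples $\alpha_rx(s)$ of one function. Regard $G_1G_2=\tilde G_1\tilde G_2$ as an identity between quadratics in $x$. Comparing roots shows that the unordered pair of numbers $\{1+b_r(t)\}/\alpha_r$ is the same in both models, for every $t$. So the pair of models is locally trivial. Taking $t=0$ also gives $\{\tilde a_1,\tilde a_2\}=\{a_1,a_2\}$, so exchangeable models would be equal.

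\emph{Case 2: $U=V$ is a plane.} The determinant vanishes on $U$. Then $\det X(s,0)=0$ gives $\langle X_0,A(s)\rangle=0$, so $X_0\in U^\perp=U$. Thus $X(s,t)$ stays in a plane of singular matrices. The non-zero members of such a plane have a common column space or a common row space. Since the plane contains $X_0$, the two rows or the two columns of $X$ are equal. The models are then equal, which is excluded.

Two exchangeable models have $U=V$, so these two cases prove (b).

\emph{Case 3: the planes $U$ and $V$ meet in a line.} Let $n$ span this line, and let $(n,e)$ and $(n,f)$ be bases of $U$ and $V$. Then $e,f$ give an orthogonal basis of $n^\perp/\mathbb Rn$, which has signature $(1,1)$. So $\det e\cdot\det f<0$. Write $A(s)=x(s)e+z(s)n$. The equation $\det X(s,0)=0$ becomes
\[
x^2\det e+2x\langle X_0,e\rangle+2z\langle X_0,n\rangle=0 .
\]
If $\langle X_0,n\rangle=0$, the continuous function $x$ takes at most two values. It is then zero, contrary to $\dim U=2$. So $z$ is a quadratic polynomial in $x$. As $s\to\infty$, we have $|x|\to\infty$ and
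\[
A(s)/x(s)^2\to-\frac{\det e}{2\langle X_0,n\rangle}\,n .
\]
The same argument for $B(t)$ gives this limit with $\det f$ in place of $\det e$. Both limits are non-zero matrices with non-negative entries, but one is a negative multiple of the other. So this case cannot occur.

\emph{Case 4: the planes $U$ and $V$ are complementary.} The form is non-degenerate on $U$. Any limit point of $A(s)/\|A(s)\|$ as $s\to\infty$ is a non-zero singular member of $U$. Hence $U$ is spanned by two matrices of rank one whose sum is invertible. There are therefore invertible matrices $Q,R$ such that $Q^{-1}UR^{-1}$ consists of the diagonal matrices. Then $Q^{-1}VR^{-1}$ consists of the matrices with zero diagonal, and
\[
X(s,t)=Q\begin{pmatrix}\xi(s)&\eta(t)\\ \eta^*(t)&\xi^*(s)\end{pmatrix}R,\qquad \xi\xi^*=\eta\eta^*=\delta,
\]
for a constant $\delta$. If $\delta=0$, every box contains a box on which a fixed row or column of the middle matrix vanishes. There $X$ has a constant column space or row space, so the pair of models is locally trivial.

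Let $\delta\ne0$. By continuity, one of $|\xi|,|\xi^*|$ tends to infinity, and so does one of $|\eta|,|\eta^*|$. We may interchange both the rows and the columns of the middle matrix, and change the signs of its columns. We may also transpose $X$, which renumbers the competing causes. In this way we arrange that $\xi$ and $\eta$ are positive and tend to infinity. The entries of $X$ are
\[
X_{jl}=\Big(Q_{j1}+\frac{\delta Q_{j2}}{\xi\eta}\Big)(R_{1l}\,\xi+R_{2l}\,\eta).
\]
Each entry tends to infinity with $s$ and with $t$, so $Q_{j1}R_{1l}>0$ and $Q_{j1}R_{2l}>0$. Hence $X_{jl}=\Phi_{\lambda_l,\gamma_j}$, where $\lambda_l=R_{1l}/R_{2l}>0$ and $\gamma_j=-\delta Q_{j2}/Q_{j1}$. Since $Q$ and $R$ are invertible, $\lambda_1\ne\lambda_2$ and $\gamma_1\ne\gamma_2$. This is (\ref{swap}), and (c) is proved.
\end{proof}

Example 3 shows that (b) fails for three causes. It also shows that a two-cause model with unequal variances need not be identifiable within the larger family $\mathcal M$.

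\section{Correlated cause-specific Gamma frailty model}

We now give the two individuals different but correlated frailties for each cause, as in Yashin et al.\ (1995) and Ghosh et al.\ (2024). In (\ref{model}), replace $\epsilon_j$ by
\[
\epsilon_j^{(k)}=\sigma_{kj}^2(Y_{0j}+Y_{kj}),\qquad \sigma_{kj}^{-2}=\kappa_{0j}+\kappa_{kj},
\]
where the $Y_{lj}$ are independent Gamma variables with unit scale and shapes $\kappa_{lj}>0$. The correlation for cause $j$ is $\rho_j=\kappa_{0j}\sigma_{1j}\sigma_{2j}$. With $a_j=\sigma_{1j}^2H^{(1)}_{0j}$ and $b_j=\sigma_{2j}^2H^{(2)}_{0j}$, the joint survival function is
\begin{equation}\label{corr}
S(s,t)=\prod_{j=1}^LG_j(s,t)^{-\kappa_{0j}}\{1+a_j(s)\}^{-\kappa_{1j}}\{1+b_j(t)\}^{-\kappa_{2j}} .
\end{equation}
As before, causes with the same factor are merged. Let $\mathcal M^{c}$ be the family of these models, with any number of causes.

\begin{theorem}\label{cor}
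Suppose that the factors of the model (\ref{corr}) satisfy (N) and (A). Then the model is identifiable within $\mathcal M^c$ if and only if each of the lists $\{\log(1+a_j)\}_{j=1}^L$ and $\{\log(1+b_j)\}_{j=1}^L$ is linearly independent.
\end{theorem}

\begin{proof}
Since every $b_j$ tends to infinity,
\[
\lim_{t\to\infty}\frac{S(s,t)}{S(0,t)}=\prod_j\{1+a_j(s)\}^{-\kappa_{1j}} .
\]
Thus $S$ determines $\sum_j\kappa_{1j}\log(1+a_j)$ and, by symmetry, $\sum_j\kappa_{2j}\log(1+b_j)$. It therefore determines $\prod_jG_j^{-\kappa_{0j}}$. Theorem \ref{main} then gives $L$, the $\kappa_{0j}$, the $a_j$ and the $b_j$. Linear independence gives the $\kappa_{1j}$ and $\kappa_{2j}$, and hence the variances, the correlations and the baseline hazards.

Conversely, suppose that $\sum_jd_j\log(1+a_j)=0$ with the $d_j$ not all zero. Replace $\kappa_{1j}$ by $\kappa_{1j}+\varepsilon d_j$ for a small $\varepsilon$, and rescale $H^{(1)}_{0j}$ so that $a_j$ is unchanged. This gives a different model with the same $S$. The same applies to the $b_j$.
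\end{proof}

\section{Clusters of three or more individuals}

Let the model (\ref{model}) hold for $k=1,\dots,p$, where $p\ge3$. The joint survival function is again $\prod_jG_j^{-\kappa_j}$, with factors $G_j=1+\sigma_j^2\sum_{k=1}^pH^{(k)}_{0j}(t_k)$. Condition (N) takes the following form.
\begin{itemize}
\item[(N$_p$)] For $j\ne l$, the ratio $G_j/G_l$ is not constant on any set obtained by fixing one coordinate at a positive value and letting the others range over a box.
\end{itemize}
The algebraic exceptions of Examples 2 and 3 now disappear.

\begin{theorem}\label{three}
Let $p\ge3$. A model satisfying (N$_p$) is identifiable from the law of $(T_1,\dots,T_p)$, within the family of models with any number of causes. For an analytic model, (N$_p$) is also necessary. Every analytic model with the same baseline hazards for all individuals is identifiable.
\end{theorem}

\begin{proof}
Suppose that $\tilde S=S$. Write $s=(t_1,\dots,t_{p-1})$, $t=t_p$ and $G_r=1+a_r(s)+b_r(t)$. Lemma \ref{zeros} remains valid, by varying only $t_1$ in its proof. Lemma \ref{glue} remains valid under (N$_p$), by taking each coordinate in turn as $s$ and the remaining ones as $t$.

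Fix a box $I\times J$, and shrink $J$ so that it has a faithful test curve. We claim that, if $Z_r(s)$ meets $Z_{r'}(s)$ for all $s$ in a box $I'$, then $G_{r'}/G_r$ is constant on $I''\times J$ for some box $I''\subset I'$.

Let $P$ be the polynomial of $(y_{r'},y_r)$. Then $P(-1-a_{r'}(s),-1-a_r(s))=0$ on $I'$. The derivative of $P$ in its first variable vanishes at only finitely many points of the curve $P=0$. By the implicit function theorem, $a_{r'}=f(a_r)$ on a smaller box $I''$, with $f$ analytic. Now vary only $t_1$ and $t_2$. Both $a_r$ and $a_{r'}$ are sums of a continuous strictly increasing function of $t_1$ and one of $t_2$. So $f(u+v)$ is a function of $u$ plus a function of $v$ on a rectangle, and $f''=0$. The irreducible polynomial $P$ thus vanishes on a line segment, and is linear. Hence $y_{r'}=\lambda y_r+\mu$ and $1+a_{r'}=\lambda(1+a_r)-\mu$ on $I''$. By faithfulness, $b_{r'}=\lambda b_r+\mu$ on $J$. Adding the last two relations proves the claim.

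By (\ref{div}), each $\tilde Z_i(s)$ meets some $Z_j(s)$ with $j\le L$. For a given $j$ this is a closed condition on $s$, so one $j$ serves on a sub-box of $I$. The claim and Lemma \ref{glue} show that $\tilde G_i$ is one of the $G_j$. By the claim and (N$_p$), the closed set of $s$ at which two of $Z_1(s),\dots,Z_L(s)$ meet has empty interior. At any other $s$, (\ref{div}) shows that every $G_j$ occurs in the competing model, with weight $\kappa_j$. This proves identifiability.

The last two statements follow from the arguments of Example 1, with $s$ as a vector.
\end{proof}

This proof does not use Lemma \ref{tail}, so the cumulative hazards need not diverge. It also applies on any cube $(0,\tau)^p$. There it identifies the model on $[0,\tau]$, once competing factors that agree on the cube are merged.

\section{Concluding remarks}

We have shown that, under cause-specific Gamma frailty, the dependence within a pair can take the place of the recorded causes. The failure times alone determine how many causes there are, how heterogeneous each one is, and how its hazard varies with time. They cannot give the causes their names, and they cannot separate causes with the same factor.

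The assumption of a separate frailty for each cause is essential. In the shared and correlated Gamma frailty models of Ghosh et al.\ (2024), where one frailty multiplies all the hazards of an individual, the joint survival function depends on the baseline hazards only through their sums over the causes.

Some questions remain. Condition (A) is only a sufficient condition, and we have not classified the non-identifiable pairs with three or more causes. Our proofs also rely on the form of the Gamma Laplace transform, so other frailty distributions need a different argument. Finally, identifiability does not guarantee stable estimation. Since $S$ depends continuously on the factors and weights, a model close to one of the examples of Section 3 has a quite different competitor with almost the same law. The rates at which the hazards can be estimated from unlabelled pairs remain to be studied.

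\section{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society, Series B, 65, 701--710.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. The Annals of Statistics, 37, 3099--3132.

Anderson, T. W., and Ghurye, S. G. (1978). Unique factorization of products of bivariate normal cumulative distribution functions. Annals of the Institute of Statistical Mathematics, 30, 63--69.

Bandeen-Roche, K., and Liang, K. Y. (2002). Modelling multivariate failure time associations in the presence of a competing risk. Biometrika, 89, 299--314.

Basu, A. P., and Ghosh, J. K. (1980). Identifiability of distributions under competing risks and complementary risks model. Communications in Statistics, Theory and Methods, 9, 1515--1525.

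Bochnak, J., Coste, M., and Roy, M.-F. (1998). Real Algebraic Geometry. Berlin: Springer.

Chan, S. T., Xiao, M., and Yuan, Y. (2017). Holomorphic isometries between products of complex unit balls. arXiv:1706.07782.

Charles, F., and Poonen, B. (2016). Bertini irreducibility theorems over finite fields. Journal of the American Mathematical Society, 29, 81--94.

Clayton, D. G. (1978). A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. Biometrika, 65, 141--151.

Craiu, R. V., and Duchesne, T. (2004). Inference based on the EM algorithm for the competing risks model with masked causes of failure. Biometrika, 91, 543--558.

Ghosh, B., Dewanji, A., and Das, S. (2024). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv preprint, May 2024.

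Goetghebeur, E., and Ryan, L. (1995). Analysis of competing risks survival data when some failure types are missing. Biometrika, 82, 821--833.

Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67, 415--426.

Hall, P., and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. The Annals of Statistics, 31, 201--224.

Mok, N. (2012). Extension of germs of holomorphic isometries up to normalizing constants with respect to the Bergman metric. Journal of the European Mathematical Society, 14, 1617--1656.

Ng, S.-C. (2010). On holomorphic isometric embeddings of the unit disk into polydisks. Proceedings of the American Mathematical Society, 138, 2907--2922.

Oakes, D. (1989). Bivariate survival models induced by frailties. Journal of the American Statistical Association, 84, 487--493.

Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5, 145--159.

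Zhou, W., Bakoyannis, G., Zhang, Y., and Yiannoutsos, C. T. (2023). Semiparametric marginal regression for clustered competing risks data with missing cause of failure. Biostatistics, 24, 795--810.

\endgroup
\end{document}
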